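# What Minimality Leaks: A Near-Optimal Attack on Minimal k-Anonymity for Every Distribution and Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen attacked minimal hierarchical $k$-anonymizers on two specially built data distributions. He asked which distributions and hierarchies are vulnerable, when attacks are impossible, and whether vulnerability can be tested. We answer these questions up to a logarithmic factor, for a measure of attack strength that covers both downcoding and predicate singling-out. We assume $N$ i.i.d. records with $D$ finite attributes, and an anonymizer that publishes the least common generalization of each class. Every minimal anonymizer does so.

First, we give one attack that is near-optimal for every distribution, hierarchy and $k$. It knows the distribution but not the anonymizer. With high probability, no adversary beats it by more than a factor $O(\log D)$ and an additive $O(\log N)$ bits per record of the dataset. Up to the same losses, the evidence it extracts about the individuals in a class equals the entire information content of their published row.

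Second, we give an auditor that needs only a reference sample. In time polynomial in its input and $1/\delta$, it either finds a predicate of weight at most $\delta$ that matches a member of a class, or certifies a bound on that class's exposure.

Third, we show that a gap is unavoidable. No test using polynomially many samples can estimate the best attack to within a factor $o(\sqrt{\log D})$, or decide whether almost every record can be downcoded exactly.

## 1 Introduction

A $k$-anonymous table replaces each record by a coarser description shared by at least $k$ records [20, 22]. The hope is that such a row says something about a group while saying little about any one member.

Cohen [7] showed that this hope can fail even when every attribute is treated as a quasi-identifier. An anonymizer that generalizes no more than it must reveals that each generalization was needed. His *downcoding* attacks use this to recover hidden values. They also yield *predicate singling-out* (PSO) attacks, a formalization of one of the risks named in Europe's General Data Protection Regulation [8].

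Those theorems are existential: the attacker gets to design the distribution and the hierarchy. Cohen identified the general case as the main problem left open. He asked what makes a distribution and hierarchy vulnerable, whether that can be tested, and when downcoding can be ruled out.

**Motivation.** A counterexample leaves a data holder two replies. One is that ordinary data is different, and supports rows that are informative about groups and uninformative about people. The other is that an expert can examine the data and recognize the bad cases.

Judging either reply requires a theorem about all distributions. Judging the second also requires a theorem about all attacks, since the failure of the attacks an expert tried says little about the others.

**Contributions.** We measure an attack by its *gain*. Locating a record inside a set of probability $w$ gains $\ln(1/w)$, and gains add over records. Our results assume i.i.d. records over a finite domain and a *tight* anonymizer, one that publishes the least common generalization of each class.

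First, we characterize the best achievable gain. We attach to each row a number, its *exposure*, which is the value of a convex program. Three statements hold, with $\kappa=O(\log D)$ independent of $k$ and of the hierarchy.

- One attack, which knows the distribution, always gains at least the exposure per member of each class (Theorem 4.1).
- With high probability, no adversary gains more than $\kappa$ times as much on any collection of classes, plus $O(N\log N)$ (Theorem 4.2).
- With high probability, the information content of each row is at most $\kappa$ times the attack's gain on it, plus $O(\log N)$ per member (Theorem 4.3).

The last statement answers the first reply. Up to these losses, what a row publishes is evidence about its individual members. In particular, for classes of constant size, a row carrying $\omega(\log N\log D)$ bits enables a PSO attack, whatever the distribution and hierarchy. It also lets an attacker who holds a suitable population list downcode a member in full. Conversely, only a small fraction of records in rows of low exposure can be downcoded to very rare descriptions (Section 5).

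Second, we show how to test exposure. A linear program over a reference sample either attacks a row or certifies it (Theorem 6.1). Suppressing the uncertified rows gives a $k$-anonymous table with a bound on every adversary's gain, on every distribution.

Third, we prove a limit on all tests. We construct a minimal $2$-anonymizer and a distribution on which no adversary gains more than $O(\log N)$ per record. Polynomially many samples cannot tell this distribution from a random one on which almost every record is downcoded exactly (Theorem 6.3). It follows that $\kappa$ cannot be $o(\sqrt{\log D})$.

We do not give an exact criterion for downcoding on a given distribution. The third result shows that no such criterion could be checked from polynomially many samples.

**Organization.** Section 2 reviews related work and Section 3 fixes notation. Section 4 presents the attack and its optimality. Section 5 draws the consequences for singling out and downcoding. Section 6 treats testing, and Section 7 concludes. Proofs are in the appendix.

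## 2 Related Work

Wong et al. [24] introduced attacks based on minimality, and Cormode et al. [9] studied their limits. Both concern the inference of a designated sensitive attribute.

The closest results are those of Cohen and Nissim [8] and Cohen [7]. Cohen and Nissim single out a member of a small class by combining its row with a hash. Their attack needs the row itself to have low probability. Cohen's attacks are stronger, and use minimality, but apply to particular distributions and hierarchies. Neither work shows that its attack is close to the best possible.

Our attack resembles the additive tracing statistics used against published averages [14, 13] and in fingerprinting codes [4]. Sankararaman et al. [21] analyze the optimal test for averages of independent attributes. We allow arbitrary dependence among attributes. Other work estimates disclosure risk from samples [5, 6], with risk measured by how common a combination of attribute values is. Section 4.4 shows that a common row can still be highly exposed.

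We use several known ideas. Theorem 4.1 applies Csiszár's Pythagorean inequality [10], and the first inequality of Theorem 4.3 is the Sanov bound for convex sets [11]. The new step is the converse, Claim A.1. It rounds a fractional cover by sampling, as in set cover [16] and sample compression [17]. Passing from short descriptions to security follows the description-length arguments of [12]. Attackers with population lists are standard [18]. Our lower bound adapts constructions of Behrend [2], Ruzsa and Szemerédi [19], and Alon, Moitra and Sudakov [1].

## 3 Preliminaries

### 3.1 Notation

The attribute domain $\mathcal U$ is finite, and none of the bounds in Sections 4 and 5 depends on its size. A record is a point of $\mathcal U^D$, with $D\ge2$. The dataset $X=(x_1,\dots,x_N)$ is drawn i.i.d. from a distribution $U$. We write $x[d]$ for attribute $d$ of $x$.

We identify a predicate $\psi$ with the set it accepts. Its *weight* is $U(\psi)$. It *isolates* if exactly one record of $X$ satisfies it. A PSO attack outputs, with non-negligible probability, an isolating predicate of weight negligible in $N$.

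Let $\ln^+u=\max(0,\ln u)$ and $\mathrm{KL}(\mu\|U)=\sum_x\mu(x)\ln(\mu(x)/U(x))$. By data processing, every event $A$ satisfies
$$\mathrm{KL}(\mu\|U)\ \ge\ \mu(A)\ln\frac1{U(A)}-\ln2. \tag{1}$$

### 3.2 $k$-anonymity

A *hierarchy* $H$ is a family of nonempty subsets of $\mathcal U$, any two of them nested or disjoint, that includes $\mathcal U$ and all singletons. The *children* of a member of $H$ are its maximal proper subsets in $H$. A *row* is a product $y=y[1]\times\dots\times y[D]$ of members of $H$. The *join* of some records is the smallest row containing them all.

A *table* $Y$ is a list of $N$ rows. Write $Z\preceq Y$ if each row of $Z$ is contained in the corresponding row of $Y$, treating records as singleton rows. The *classes* of $Y$ are the maximal sets of indices with equal rows.

A *$k$-anonymizer*, for $k\ge2$, is a possibly randomized map from $X$ to a table $Y\succeq X$ whose classes have size at least $k$. It is *minimal* if no other such table lies below $Y$. A *downcoding* of $Y$ is a table $Z\ne Y$ with $X\preceq Z\preceq Y$, after reordering the rows of $Z$ within classes.

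**Definition 3.1 (Tightness).** A $k$-anonymizer is *tight* if the row of each class is the join of that class's records.

Every minimal anonymizer is tight. Replacing a class's row by its join keeps the table above $X$, and can only merge classes. Tightness is the weaker property: it holds for any algorithm that forms groups in any way and then publishes their joins.

## 4 A near-optimal attack on tight $k$-anonymizers

### 4.1 Overview

Suppose a class of $s$ people is published with location "Europe". Tightness implies that no single country contains all $s$ of them. So the empirical distribution of the class puts mass at most $1-1/s$ on each country. Each generalized entry gives linear constraints of this kind.

The attacker finds the distribution closest to $U$ that obeys all the constraints. If it is far from $U$, then the class must contain unusual people, and the likelihood ratio recognizes them. If it is close to $U$, then $O(s\log D)$ fresh records have a fair chance of producing the same row. There can be few such rows, so publishing one of them reveals little to anybody.

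### 4.2 Definitions

**Definition 4.1 (Gain).** A *score* is a function $L:\mathcal U^D\to[0,\infty)$ with $\mathbb E_U[L]\le1$. An *adversary* maps a table to scores $L_1,\dots,L_N$. Its *gain* on $I\subseteq[N]$ is $\sum_{n\in I}\ln^+L_n(x_n)$.

Scores are e-values [23]. By Markov's inequality, the predicate $L\ge1/w$ has weight at most $w$. Conversely, $N$ predicates of weight at most $w$ give a score, namely their sum divided by $Nw$. That score gains at least $\ln(1/(Nw))$ on every record they match. The rows of a downcoding are predicates, so gain accounts for both of Cohen's attacks.

Adversaries may be randomized and computationally unbounded. They may know $U$, $H$ and the anonymizer.

**Definition 4.2 (Exposure).** For a row $y$ and $s\ge2$, let $Q(y,s)$ be the set of distributions $\mu$ supported on $y$ such that
$$\Pr_{x\sim\mu}\bigl[x[d]\notin c\bigr]\ \ge\ \frac1{2s}\qquad\text{for every $d$ and every child $c$ of $y[d]$.}$$
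The *exposure* of $y$ is
$$\mathrm{ex}(y,s)=\min_{\mu\in Q(y,s)}\mathrm{KL}(\mu\|U),$$
which may be infinite. The *information* of $y$ is $\mathrm{info}(y,s)=\ln(1/p_s(y))$, where $p_s(y)$ is the probability that $s$ fresh records have join $y$.

For a class $C$ with row $y$, we write $\mathrm{ex}(C)=\mathrm{ex}(y,|C|)$ and $\mathrm{info}(C)=\mathrm{info}(y,|C|)$. Throughout,
$$\kappa=4\ln(2D)+2.$$

### 4.3 Exposure determines the best attack

> **Algorithm 1 (Attack).** For each class $C$ with row $y$, find the $\mu\in Q(y,|C|)$ that minimizes $\mathrm{KL}(\mu\|U)$. Assign to every $n\in C$ the score $L_C(x)=\mu(x)/U(x)$, taken to be zero off the support of $U$.

**Theorem 4.1.** For every $U$, $H$ and tight anonymizer, with probability one, every class $C$ satisfies
$$\sum_{n\in C}\ln L_C(x_n)\ \ge\ |C|\,\mathrm{ex}(C).$$
In particular, the predicate $\psi_C=\{L_C\ge e^{\mathrm{ex}(C)}\}$ has weight at most $e^{-\mathrm{ex}(C)}$ and matches a record of $C$.

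**Theorem 4.2.** Fix any $U$, $H$, tight anonymizer and adversary. With probability at least $1-\beta$, simultaneously for every collection $\mathcal C$ of classes, the adversary's gain on the records of $\mathcal C$ is at most
$$\kappa\sum_{C\in\mathcal C}|C|\,\mathrm{ex}(C)+N\ln(6N)+\ln\frac1\beta .$$

**Theorem 4.3.** Fix any $U$, $H$ and tight anonymizer. With probability at least $1-\beta$, every class $C$ satisfies
$$|C|\,\mathrm{ex}(C)\ \le\ \mathrm{info}(C)\ \le\ \kappa\,|C|\,\mathrm{ex}(C)+|C|\ln N+\ln\frac3\beta .$$

Algorithm 1 looks at one row at a time and ignores how the classes were chosen. Theorem 4.2 says that knowing the anonymizer and combining rows improves on it only by the stated losses. The additive terms pay for the anonymizer's freedom to choose classes after seeing the data.

Theorem 4.3 depends on how generalization works. If a class instead published the XOR of two uniformly random records, the summary would have full entropy and be independent of each member. Joins cannot behave this way on any distribution.

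### 4.4 Example: a common row with high exposure

Let the attributes be binary. A record is uniform with probability $1/k$ and is all zeros otherwise. Consider a class of $k-1$ zero records and one nonzero record with $a$ zero entries. Typically $a\approx D/2$.

Its row $y$ contains the zero record, so $U(y)\ge1-1/k$. Judged by its weight, the row is harmless. However, every $\mu\in Q(y,k)$ puts mass at least $1/(2k)$ on the nonzero points of $y$, which have weight at most $2^{-a}$. By (1),
$$\mathrm{ex}(y,k)\ge\Bigl(\frac a{2k}-1\Bigr)\ln2 .$$

### 4.5 Ranges and microaggregation

The proofs apply to other ways of summarizing groups of $s\ge2$ records. They need closed convex sets $Q(y,s)$ with two properties.

1. $Q(y,s)$ contains the empirical distribution of any $s$ records with summary $y$.
2. One decoder, given $s$ and $t_s$ samples from any $\mu\in Q(y,s)$, returns $y$ with probability at least $1/2$.

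Theorems 4.1–4.3 then hold with $\kappa=\max_s 2t_s/s$, taken over the permitted group sizes.

For *exact ranges*, one of the outputs of Mondrian [15], require $\mu$ to lie in the published box and to give each endpoint of each attribute mass at least $1/s$. The sample's ranges are a decoder with $t_s=\lceil s\ln(4D)\rceil$, so again $\kappa=O(\log D)$.

For *microaggregation*, which publishes exact means, suppose the attributes lie in $\{0,\dots,B\}$. Require $\mu$ to have the published mean. By Hoeffding's inequality, rounding the sample mean to multiples of $1/s$ is a decoder with $t_s=\lceil2s^2B^2\ln(4D)\rceil$. For groups of size $O(k)$ this gives $\kappa=O(kB^2\log D)$.

## 5 Consequences for singling out and downcoding

### 5.1 Exposed rows enable attacks

Call a class *$(s,w)$-exposed* if it has at most $s$ records and exposure at least $\ln(1/w)$. A *population* $P$ is a list of $m$ independent draws from $U$. Let $U_P$ be the uniform distribution on that list.

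**Theorem 5.1.** Fix any $U$, $H$ and tight anonymizer, and let $\eta=2N^{s+1}w$.

(a) Let $X\sim U^N$. An adversary who knows $U$ can output a predicate of weight at most $w$ for each $(s,w)$-exposed class. Outside an event of probability $\eta$, each predicate isolates a member of its class with probability at least $1/s$ over the adversary's coins.

(b) Let $X\sim U_P^N$ for a random population $P$, and compute exposure with respect to $U$. An adversary who knows $U$ and $P$ can output a table $Z$, with $X\preceq Z\preceq Y$ up to reordering within classes, that contains in full a record of every $(s,w)$-exposed class. It fails with probability at most $\eta+N^2/m+Nmw$.

For constant $s$, negligible $w$ and $m=\lceil w^{-1/2}\rceil$, both failure probabilities are negligible.

Informative rows are exposed. Let $f=\omega(\log N\log D)$ and apply Theorem 4.3 with $\beta=e^{-f/2}$. Except with negligible probability, every class of constant size with information at least $f$ has exposure $\omega(\log N)$. So a tight anonymizer enables PSO attacks on *every* distribution where it publishes such a row with non-negligible probability.

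### 5.2 Unexposed rows resist all attacks

**Corollary 5.2.** Fix any $U$, $H$ and tight anonymizer. Suppose an adversary outputs at most $N$ predicates of weight at most $w<1/N$. With probability at least $1-e^{-N}$, the number of records they match in classes of exposure at most $a$ is at most
$$N\cdot\frac{\kappa a+\ln(6N)+1}{\ln(1/(Nw))}.$$

This is Theorem 4.2 applied to the score in Section 4.2.

For example, suppose all but $o(N)$ records lie in classes of exposure $O(\log N)$. Then no adversary can single out a constant fraction of the records with predicates of weight $N^{-\omega(\log D)}$. Nor can it downcode a constant fraction to rows of that weight. The guarantee is amortized and does not protect each individual.

## 6 Testing vulnerability

### 6.1 An auditor that attacks or certifies

Algorithm 1 needs $U$ itself. We now replace $U$ by a reference sample independent of $X$.

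Index by $j$ the pairs $(d,c)$ in which $c$ is a child of $y[d]$, and let $g_j(x)$ indicate $x[d]\notin c$. For a distribution $V$ and $\gamma\in(0,1)$, define
$$\mathrm{crowd}(V,\gamma)=\max\Bigl\{\sum_{x\in y}\nu(x)\ :\ 0\le\nu\le V,\ \ \sum_{x\in y}\nu(x)\bigl(g_j(x)-\gamma\bigr)\ge0\ \text{ for all }j\Bigr\}.$$
This is the mass of the largest subpopulation of $y$ that is diverse enough to need every generalization in $y$. By linear programming duality,
$$\mathrm{crowd}(V,\gamma)=\min_{\lambda\ge0}\ \sum_{x\in y}V(x)\,\max\Bigl(0,\ 1+\sum_j\lambda_j\bigl(g_j(x)-\gamma\bigr)\Bigr). \tag{2}$$
An optimal $\lambda$ defines the *dual predicate*
$$\psi=\Bigl\{x\in y:\sum_j\lambda_j\bigl(g_j(x)-\gamma\bigr)\ge0\Bigr\}.$$
By (2), $V(\psi)\le\mathrm{crowd}(V,\gamma)$.

> **Algorithm 2 (Auditor).** The input is a row $y$, a class size $s$, a threshold $\delta\in(0,1)$, and the empirical distribution $R$ of the reference sample. If $\mathrm{crowd}(R,1/s)\le\delta/2$, output the dual predicate. Otherwise output *pass*.

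**Theorem 6.1.** Suppose each member of $H$ has at most $b$ children. Give the auditor
$$O\Bigl(\frac{bD\log(2/\delta)+s\log(2/\beta)}{\delta}\Bigr)$$
samples from $U$. It runs in time polynomial in the size of its input. Any predicate it outputs matches at least one of any $s$ records with join $y$. With probability at least $1-\beta$:

- if it outputs a predicate, that predicate has weight at most $\delta$;
- if it outputs *pass*, then $\mathrm{ex}(y,s)\le\ln(8s/\delta)$.

A failed audit therefore comes with a working attack. A passed audit bounds all attacks, through Theorem 4.2.

**Corollary 6.2.** Audit every class of a tight $k$-anonymous table with failure parameter $\beta/N$. Replace each row that does not pass by $\mathcal U^D$. The result is $k$-anonymous. For every $U$ and every adversary, with probability at least $1-2\beta$, the gain on all $N$ records is at most
$$\kappa N\ln(8N/\delta)+N\ln(6N)+\ln(1/\beta).$$

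### 6.2 No test can close the gap

Samples from $U_P$ look like samples from $U$ until a member of the population is drawn twice. Over a random $P$ of size $m$, any $m'$ samples from $U_P$ are within total variation distance $m'^2/m$ of $m'$ samples from $U$.

**Theorem 6.3.** For every large even $N$ there are $D=N^{1+o(1)}$, a hierarchy, a minimal $2$-anonymizer, a distribution $U$, and $m=\exp(\Theta(\log^{3/2}N))$ with the following properties.

(a) On $U$, every adversary has total gain $O(N\log N)$ with probability $1-o(1)$. Yet with probability $1-o(1)$, all but $o(N)$ records lie in classes of information $\Omega(\log^{3/2}N)$.

(b) On $U_P$, for a random population of size $m$, an adversary who knows $P$ downcodes all but $o(N)$ records exactly, with probability $1-o(1)$. It gains $\Omega(\log^{3/2}N)$ on each of them.

(c) Neither Theorem 4.2 nor Theorem 4.3 holds with $\kappa=o(\sqrt{\log D})$.

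No test with $o(\sqrt m)$ samples distinguishes case (a) from case (b), even with unlimited time and full knowledge of the anonymizer.

## 7 Conclusions

For tight anonymizers on i.i.d. data, three quantities agree up to a factor $O(\log D)$ and an additive $O(\log N)$ per record. They are the information a table publishes, the gain of the best attack, and the gain of one attack that treats rows separately. No choice of distribution or hierarchy separates the first from the other two by more than this. Expert review can produce a real guarantee, but no review based on polynomially many samples can be exact.

Several questions remain. The right value of $\kappa$ lies between $\sqrt{\log D}$ and $\log D$. Exposure measures a class as a whole, and we do not determine how it is divided among the members. Finally, our attack relies on tightness, so it does not cover algorithms such as global recoding that generalize beyond the join.

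## References

1. N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.
2. F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
3. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
4. D. Boneh, J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Trans. Inf. Theory*, 1998.
5. G. Bravo-Hermsdorff, R. Busa-Fekete, L. Gunderson, A. Muñoz Medina, U. Syed. Statistical anonymity: Quantifying reidentification risks without reidentifying users. arXiv:2201.12306.
6. F. Camerlenghi, S. Favaro, Z. Naulet, F. Panero. Optimal disclosure risk assessment. *Ann. Statist.*, 2021.
7. A. Cohen. Attacks on deidentification's defenses. *USENIX Security*, 2022.
8. A. Cohen, K. Nissim. Towards formalizing the GDPR's notion of singling out. *PNAS*, 2020.
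9. G. Cormode, N. Li, T. Li, D. Srivastava. Minimizing minimality and maximizing utility. *PVLDB*, 2010.
10. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
11. I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.
12. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
13. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
14. N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 2008.
15. K. LeFevre, D. DeWitt, R. Ramakrishnan. Mondrian multidimensional $k$-anonymity. *ICDE*, 2006.
16. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 1975.
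17. S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 2016.
18. M. Nergiz, M. Atzori, C. Clifton. Hiding the presence of individuals from shared databases. *SIGMOD*, 2007.
19. I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely)*, 1978.
20. P. Samarati. Protecting respondents' identities in microdata release. *IEEE TKDE*, 2001.
21. S. Sankararaman, G. Obozinski, M. Jordan, E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics*, 2009.
22. L. Sweeney. $k$-anonymity: A model for protecting privacy. *IJUFKS*, 2002.
23. V. Vovk, R. Wang. E-values: Calibration, combination and applications. *Ann. Statist.*, 2021.
24. R. Wong, A. Fu, K. Wang, J. Pei. Minimality attack in privacy preserving data publishing. *VLDB*, 2007.

## A Deferred Proofs

### A.1 Theorems 4.1–4.3

**Proof of Theorem 4.1.** Take any $s$ records in the support of $U$ with join $y$, and let $\pi$ be their empirical distribution. No child of $y[d]$ contains all of their $d$th attributes. Hence $\pi\in Q(y,s)$ and the exposure is finite.

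Let $\mu$ be the minimizer, which is unique by strict convexity, and let $L=\mu/U$. The set $Q(y,s)$ is convex, so $\theta\mapsto\mathrm{KL}((1-\theta)\mu+\theta\pi\,\|\,U)$ has nonnegative right derivative at $0$. That derivative would be $-\infty$ if $\pi$ charged a point outside the support of $\mu$. So it does not, and the derivative is
$$\sum_x(\pi(x)-\mu(x))\ln L(x)\ge0 .$$
Thus $\mathbb E_\pi\ln L\ge\mathrm{KL}(\mu\|U)=\mathrm{ex}(y,s)$, which is the claimed inequality. Some record attains at least the average, and the weight bound is Markov's inequality. ∎

The two converses rest on the fact that few rows have low exposure.

**Claim A.1.** For every $U$, $H$ and $s\ge2$,
$$\sum_y e^{-\kappa s\,\mathrm{ex}(y,s)}\le4 .$$

*Proof.* Let $t=\lceil2s\ln(2D)\rceil+1$. Since $s\ge2$, we have $2t\le\kappa s$. Fix $y$ of finite exposure, with minimizer $\mu$, and draw $t$ independent records from $\mu$.

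All of them lie in $y$. Their join differs from $y$ at attribute $d$ only if all $t$ values lie in one child of $y[d]$. The first sample determines that child, and each later sample leaves it with probability at least $1/(2s)$. The join therefore equals $y$ with probability at least
$$1-D\bigl(1-\tfrac1{2s}\bigr)^{t-1}\ge\tfrac12 .$$
Apply (1) to $\mu^t$, $U^t$ and this event:
$$t\,\mathrm{ex}(y,s)\ \ge\ \tfrac12\ln\frac1{p_t(y)}-\ln2 .$$
So $e^{-\kappa s\,\mathrm{ex}(y,s)}\le4p_t(y)$. The probabilities $p_t(y)$ sum to one. ∎

For the summaries of Section 4.5, replace "the join equals $y$" by "the decoder returns $y$". The other proofs in this subsection are unchanged.

**Proof of Theorem 4.2.** Fix the adversary's coins. Fix a partition $\Pi$ of $[N]$ into sets of size at least two, and a subcollection $\mathcal C\subseteq\Pi$ with union $I$.

For a list of rows $\bar y=(y_C)_{C\in\mathcal C}$, form the table that has row $y_C$ on each $C\in\mathcal C$ and the true join on every other part of $\Pi$. Let $L_n^{\bar y}$ be the adversary's scores on that table. For fixed $\bar y$, these depend only on records outside $I$. Define
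$$\Phi_{\Pi,\mathcal C}=\sum_{\bar y}\ \prod_{C\in\mathcal C}e^{-\kappa|C|\,\mathrm{ex}(y_C,|C|)}\ \prod_{n\in I}\bigl(1+L_n^{\bar y}(x_n)\bigr).$$
Given the records outside $I$, the factors of the last product are independent, and each has mean at most $2$. By Claim A.1,
$$\mathbb E\,\Phi_{\Pi,\mathcal C}\le4^{|\mathcal C|}2^{|I|}\le4^N .$$

There are at most $N^N2^{N/2}$ pairs $(\Pi,\mathcal C)$, so the sum of all the $\Phi_{\Pi,\mathcal C}$ has mean at most $(6N)^N$. With probability at least $1-\beta$, that sum is at most $(6N)^N/\beta$.

On this event, take $\Pi$ to be the anonymizer's actual classes and $\bar y$ to be its actual rows on $\mathcal C$. By tightness, the table formed above is $Y$. Take the logarithm of this single term and use $\ln^+u\le\ln(1+u)$. ∎

**Proof of Theorem 4.3.** By the proof of Theorem 4.1, any $s$ records in the support of $U$ with join $y$ satisfy $\prod_iL(x_i)\ge e^{s\,\mathrm{ex}(y,s)}$. This product has mean $1$ under $U^s$. So $p_s(y)\le e^{-s\,\mathrm{ex}(y,s)}$, which is the first inequality.

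For the second, fix a set of $s$ indices. Its join $y$ violates the inequality exactly when
$$p_s(y)<\tfrac\beta3\,N^{-s}e^{-\kappa s\,\mathrm{ex}(y,s)}.$$
Summing $p_s(y)$ over such $y$ and using Claim A.1, this has probability at most $\frac{4\beta}3N^{-s}$. A union bound over all index sets gives
$$\frac{4\beta}3\sum_{s\ge2}\binom NsN^{-s}\le\frac{4(e-2)}3\,\beta<\beta. \qquad\blacksquare$$

### A.2 Theorem 5.1

(a) For each $B\subseteq[N]$ with $2\le|B|\le s$, compute the predicate $\psi_B$ of Theorem 4.1 as if $B$ were a class. Set $\psi_B=\emptyset$ if the exposure is below $\ln(1/w)$. This predicate has weight at most $w$ and depends only on the records in $B$.

There are at most $N^s$ such sets. So, except with probability $N^{s+1}w$, no $\psi_B$ matches a record outside $B$. Except with probability $N^2w$, no point of mass at most $w$ appears twice in $X$. The two failure probabilities total at most $\eta$.

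Outside these events, $\psi_C$ matches $j$ distinct records for each exposed class $C$, where $1\le j\le s$, and all of them belong to $C$. The adversary keeps each point of $\psi_C$ independently with probability $1/s$. The result isolates with probability $\frac js(1-\frac1s)^{j-1}$. This is nondecreasing in $j$ for $j\le s$, so it is at least $1/s$.

(b) Except with probability $N^2/m$, the dataset uses $N$ distinct positions of $P$. Condition on those positions. Then $X\sim U^N$, and the other members of $P$ are independent of $X$ and $Y$. Except with probability $Nmw$, none of those members satisfies $\psi_C$ for an exposed class $C$.

Together with the events in (a), this shows that the members of $P$ satisfying $\psi_C$ form a nonempty set of records of $C$. The adversary writes them in place of that many rows of $C$, and copies the other rows. ∎

### A.3 Theorem 6.1 and Corollary 6.2

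**Proof of Theorem 6.1.** The linear program has one variable per sample point and at most $bD$ constraints besides the bounds on variables. Over any $s$ records with join $y$, each $g_j$ has average at least $1/s$. So $\sum_j\lambda_j(g_j-1/s)$ has nonnegative average, and one of the records satisfies the dual predicate.

For the weight, we use the following relative deviation bound [3]. For a family of sets of VC dimension $F$, a sample of size $O((F\log(2/\delta)+\log(2/\beta))/\delta)$ ensures, with probability at least $1-\beta/2$, that every set of weight above $\delta$ has empirical weight above $\delta/2$.

The possible dual predicates are homogeneous halfspaces in at most $bD$ features, restricted to the fixed set $y$. So $F\le bD$. An output predicate has $R(\psi)\le\delta/2$, and hence $U(\psi)\le\delta$.

For the certificate, suppose $\mathrm{ex}(y,s)>\ln(8s/\delta)$. Then $\mathrm{crowd}(U,\frac1{2s})<\frac\delta{8s}$. Otherwise, normalizing an optimal $\nu$ would give $\mu\in Q(y,s)$ with $\mu\le(8s/\delta)U$.

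Let $\psi'$ be the dual predicate of this program, with multipliers $\lambda'$. It does not depend on the sample, and $U(\psi')<\delta/(8s)$. By a Chernoff bound, $R(\psi')\le\delta/(4s)$ with probability at least $1-\beta/2$.

Let $\nu$ be feasible for $\mathrm{crowd}(R,1/s)$, with mass $|\nu|$ on $y$. We claim that $\nu(\psi')\ge|\nu|/(2s)$. If $\lambda'=0$, then $\psi'=y$ and this is clear. Otherwise let $h=\sum_j\lambda'_jg_j/\sum_j\lambda'_j$. This function lies in $[0,1]$ and is below $1/(2s)$ on $y\setminus\psi'$. So
$$\frac{|\nu|}s\le\sum_{x\in y}\nu(x)h(x)\le\nu(\psi')+\frac{|\nu|}{2s},$$
which proves the claim. Thus $|\nu|\le2sR(\psi')\le\delta/2$, and the row does not pass. ∎

**Proof of Corollary 6.2.** Suppression only merges classes. With probability at least $1-\beta$, every passing class has exposure at most $\ln(8N/\delta)$.

Repeat the proof of Theorem 4.2 with two changes. Put the row $\mathcal U^D$ on every part outside $\mathcal C$, and extend the product of the factors $1+L_n^{\bar y}(x_n)$ to all $n\in[N]$. For fixed $\bar y$ the scores now depend on no records, so again $\mathbb E\,\Phi_{\Pi,\mathcal C}\le4^N$. Take $\mathcal C$ to be the passing classes. ∎

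### A.4 Theorem 6.3

**A sphere.** Let $r=\lfloor\sqrt{\log_2N}\rfloor$, $h=2^r$, $q=4h+1$ and $G=\mathbb Z_q^r$. Let $S$ be the largest set of integer points of $[-h,h]^r$ with a common Euclidean norm. Then $S=-S$. There are at most $rh^2+1\le8^r$ possible norms, so
$$\sigma:=|S|/|G|\ge2^{-4r}.$$

**Claim A.2.** For $c\in G$ and $v\in S$, the only $c'\in G$ for which $c'+S$ contains both $c+v$ and $c-v$ is $c'=c$.

*Proof.* Write $c+v=c'+a$ and $c-v=c'+b$ with $a,b\in S$. Then $a-b-2v\equiv0\pmod q$. Its coordinates have absolute value at most $4h<q$, so $2v=a+(-b)$ over the integers. The points $v$, $a$ and $-b$ lie on one sphere, so strict convexity gives $a=v$. ∎

**Data distribution.** Let $T=\lfloor r/8\rfloor$ and $\ell=\lceil10\log_2N\rceil$. Then
$$\sigma^T\ge N^{-1/2},\qquad \ln|G|^T=\Theta(\log^{3/2}N).$$
A record is generated from a uniform $g\in G^T$ and an independent uniform tag $\tau\in\{0,1\}^\ell$. Its first $\ell$ attributes are the bits of $\tau$. It has one further attribute for each $(i,c)\in[T]\times G$. That attribute equals a special symbol $\mathsf{in}$ if $g_i\in c+S$, and equals $\tau$ otherwise.

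Thus $D=\ell+T|G|=N^{1+o(1)}$, and the domain has size polynomial in $N$. The hierarchy consists of the whole domain and the singletons. By Claim A.2, no nonzero translation preserves $S$, so a record determines $(g,\tau)$. Each possible record has probability $|G|^{-T}2^{-\ell}$.

Call two records *compatible* if $g=c+v$ and $g'=c-v$ for some $c\in G^T$ and $v\in S^T$. Since $q$ is odd, $c$ and $v$ are determined by the pair. A fixed record is compatible with a random one with probability $\sigma^T$.

Call a pair *good* if it is compatible and its tags differ. By Claim A.2, the join of a good pair shows the common tag bits, shows $\mathsf{in}$ at the $T$ attributes $(i,c_i)$, and suppresses everything else. It does not depend on $v$.

**The anonymizer.** Take a maximum matching of compatible records, pair the rest arbitrarily, and form the table of joins. Output this table if it is minimal. Otherwise, and on inputs outside the construction, output any minimal table.

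Each degree in the compatibility graph is binomial with mean $\Delta\ge(N-1)N^{-1/2}$. With probability $1-o(1)$, all degrees lie in $(1\pm N^{-1/5})\Delta$. By Vizing's theorem, the edges then split into at most $(1+N^{-1/5})\Delta+1$ matchings. The largest covers all but $O(N^{4/5})$ records.

A third record agrees with all the common tag bits of a given pair with probability $(3/4)^\ell$. Since $N^3(3/4)^\ell=o(1)$, with probability $1-o(1)$ no join of two records contains a third. In particular, all tags differ.

On this event the table of joins is minimal. In any $2$-anonymous table between $X$ and it, each record must share its row with its partner. That row then contains their join.

**Proof of (a).** Translating both members of a pair by an element of $G^T$ preserves $U^2$. It also moves the row of a good pair through $|G|^T$ distinct rows. So $p_2(y)\le|G|^{-T}$ for each such row, which gives the information bound.

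To bound the gain, fix the adversary's coins and a pairing $\Pi$ of $[N]$. Run the adversary on the table of joins of $\Pi$. Condition on that table and on which pairs are good.

The pairs remain independent. In each good pair, $v$ remains uniform on $S^T$. So each member of a good pair takes any value $x$ with probability at most $K\,U(x)$, where
$$K=\sigma^{-T}2^\ell\le2N^{11}.$$
By Cauchy–Schwarz, each good pair $\{n,n'\}$ satisfies
$$\mathbb E\sqrt{(1+L_n(x_n))(1+L_{n'}(x_{n'}))}\le1+K .$$
Let $\Gamma$ be the gain on the good pairs. Then $\mathbb E\,e^{\Gamma/2}\le(1+K)^{N/2}$. Apply Markov's inequality and a union bound over at most $N^N$ pairings. Except with probability $e^{-N}$, every pairing has
$$\Gamma\le N\ln(1+K)+2N\ln N+2N .$$

Every score satisfies $L(x)\le1/U(x)$. So each of the remaining $O(N^{4/5})$ records contributes $O(\log^{3/2}N)$. The total gain is therefore at most $AN\ln N$, for an absolute constant $A$.

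**Proof of (b).** Let $m=\lfloor|G|^{T/5}\rfloor$. Over a random $P$, the dataset is within $N^2/m$ of $U^N$ in total variation. So the analysis of the anonymizer still applies.

Say that a row has *center* $c$ if its $\mathsf{in}$ entries are exactly the $T$ attributes $(i,c_i)$. Take two different pairs of positions in $P$. The sum $g+g'$ of the second pair is uniform and independent of the first pair, because one of its members lies outside the first pair. So, except with probability $m^4|G|^{-T}=o(1)$, whenever a pair's join has center $c$, no other pair has sum $2c$. Also, with probability $1-o(1)$, all members of $P$ are distinct.

For each row with a center $c$, the adversary looks for a pair in $P$ with sum $2c$. If it finds one, it outputs those two records. It copies all other rows. Any pair it finds is the true one, and it finds every good pair. The normalized indicator of that pair is a score that gains $\ln(m/2)$ on each of its two records.

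**Proof of (c).** By (a) and Theorem 4.1, $\sum_C|C|\,\mathrm{ex}(C)\le AN\ln N$ on $U$, with probability $1-o(1)$. The total information is $\Omega(N\log^{3/2}N)$. Summing Theorem 4.3 over classes, with $\beta=1/2$, forces $\kappa=\Omega(\sqrt{\log N})=\Omega(\sqrt{\log D})$.

For Theorem 4.2, run the auditor on every class with $\delta=N^{-4A}$ and failure parameter $N^{-2}$. This takes polynomially many samples. On $U$, each predicate it outputs yields a gain of $4A\ln N$. So by (a), with probability $1-o(1)$, at least $N/4$ of the $N/2$ classes pass.

The dataset and the reference sample together have size $o(\sqrt m)$, so the same holds on $U_P$. By Theorem 6.1, the passing classes have exposure $O(\log N)$ with respect to $U_P$. The adversary of (b) gains $\Omega(N\log^{3/2}N)$ on them. Theorem 4.2, applied to $U_P$ with $\beta=1/2$, therefore also forces $\kappa=\Omega(\sqrt{\log D})$. ∎
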